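\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amsthm,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}

\title{Automata Compression and the Limits of Local Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the compression of labels on the states of an $n$-state permutation automaton whose transitions are already stored. Serializing the labels and applying a finite-state model approaches the entropy of every finite-memory source if and only if the automata are hyperfinite. Our main result is that, on random permutation automata, local decoding fails completely. For every $\epsilon>0$ and every large enough number of letters, we give a binary finite-memory source with entropy at most $\epsilon$ bits per state. It requires $1-\epsilon$ bits per state from any decoder that sees the automaton only through $\log n-C$ images or preimages of sets per letter, where $C$ is a constant. With $\lceil\log n\rceil$ per letter, the entropy is attainable. As a consequence, a free group has a free mixing action whose Rokhlin entropy is at least $1-\epsilon$ and whose sofic entropy, along a suitable sofic approximation, lies in $(0,\epsilon]$.
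\end{abstract}

\section{Introduction}

A large automaton usually carries data on its states, such as final-state flags, output symbols or quantized weights. One transition structure may serve many such tables. It is then desirable to store the structure once and use it to compress each table.

For data on a line, this problem is well understood. The Lempel-Ziv algorithm LZ78 attains the entropy of every stationary ergodic source~\cite{ZL78}, and a suitable scan extends the guarantee to images~\cite{LZ86}. The entropy can also be approached by decoders that recover each symbol from a bounded part of the stored data~\cite{Rokhlin,TBW}.

Mohri, Riley and Suresh~\cite{MRS} set out to build such a theory for automata. They sought an analogue of stationary sources, and asked whether one can improve on serialization followed by a sequence compressor. Their algorithm is universal up to $o(n^2)$ bits on $n$ states, and it appends weights in a standard representation. This leaves open whether the sequence theory survives at the scale of bits per state.

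Later work has concentrated on coding the graph. The cost of the vertex numbering is removed in~\cite{CS,Kunze}. Aldous and Ross~\cite{AR} discuss obstacles to universality for sparse graphs with vertex names. Delgosha and Anantharam~\cite{DA} give a universal code for locally tree-like marked graphs. It describes the graph and its marks jointly, so it does not address a graph that is already stored.

We study labels on permutation automata and obtain three results.
\begin{enumerate}
\item[$(i)$] Serialization with a finite-state model approaches the entropy of all finite-memory sources exactly when the automata are hyperfinite (Theorem~\ref{thm:serial}).
\item[$(ii)$] On a random automaton with enough letters, a finite-memory source of almost zero entropy is almost incompressible for every local decoder, whatever the encoder does. The same holds for LZ78 under every ordering of the states that does not depend on the labels. We locate the amount of access that the decoder needs up to an additive constant (Theorem~\ref{thm:main}).
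\item[$(iii)$] For stationary processes on a free group, the entropy defined by counting can be positive and far below the entropy defined by coding (Theorem~\ref{thm:erg}).
\end{enumerate}
The entropies in $(iii)$ are Bowen's sofic entropy~\cite{Bowen10} and the Rokhlin entropy studied by Seward~\cite{Seward}. A basic question of that theory is whether they agree for free ergodic actions whenever the sofic entropy is not $-\infty$; see~\cite{Seward,Bowen20}. Theorem~\ref{thm:erg} answers it negatively. We know of no earlier counterexample.

Our source is a noisy version of Gallager's parity-check codes~\cite{Gallager}, known in physics as a diluted multi-spin ferromagnet~\cite{Franz}. Austin, Bowen and Shriver~\cite{ABS} used related codes in sofic entropy theory to study the weak Pinsker property. The gap between belief propagation and optimal decoding for such codes is well known~\cite{KRU}. What is new here is a bound that holds for every local decoder and tolerates nearly $n$ arbitrary bits from the encoder. Its proof combines a first-moment count over permutations, in the spirit of~\cite{Bowenf}, with an intermediate-time argument reminiscent of the overlap gap method~\cite{GS}.

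Section~\ref{sec:aut} fixes notation, and Section~\ref{sec:model} defines the sources and the codes. Section~\ref{sec:limits} contains the results on finite automata, and Section~\ref{sec:stat} passes to stationary processes. The proofs are in the appendices.

\section{Graphs and Permutation Automata}
\label{sec:aut}

A \emph{permutation automaton} $A$ has states $Q=\{1,\ldots,n\}$ and an alphabet $\Sigma$ of $m$ letters. Each letter $a$ acts as a permutation $q\mapsto q\cdot a$ of $Q$. All automata in this paper are of this kind, $m$ is fixed, and $n\to\infty$. The initial state plays no role. The graph of $A$ joins each $q$ to each $q\cdot a$, and distances refer to this undirected graph. Since transitions can be followed backwards, $q\cdot g$ is defined for every $g$ in the free group $\Gamma$ on $\Sigma$. In a \emph{random automaton}, the $m$ permutations are independent and uniform.

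A \emph{labeling} is a vector $x\in\cX^Q$, where $\cX$ is finite. For example, a binary labeling specifies the final states. We identify binary vectors with their supports and write $|x|$ for the number of ones.

A sequence of automata $A_n$ is \emph{hyperfinite}~\cite{Elek} if for every $\gamma>0$ there is a $K$ such that, for all large $n$, deleting at most $\gamma n$ transitions leaves components with at most $K$ states. Cycles, which model sequences, and square tori, which model images, are hyperfinite.

Logarithms are to base $2$, and $h$ is the binary entropy function. We often use that at most $2^{h(t)n}$ vectors in $\{0,1\}^n$ have weight at most $tn$, for $t\le 1/2$.

\section{Compression of random labelings}
\label{sec:model}

\subsection{Probabilistic model}

A Markov source on sequences weights a string by a product of identical local factors. We use the same form on automata. A \emph{finite-memory source} is given by an integer $\ell$ and a strictly positive function $\phi$, neither depending on $n$. On the automaton $A$ it generates $x$ with probability
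\[
p_A(x)=\frac1Z\prod_{q\in Q}\phi\big((x_{q\cdot w})_{w\in\Sigma^{\le\ell}}\big).
\]
Like the model of~\cite{MRS}, this is invariant under renumbering the states. Unlike that model, it generates labels rather than transitions.

We need two binary sources with $\ell=1$. In the \emph{Ising source}, $p_A(x)$ is proportional to $2^{\#\{(q,a):\,x_q=x_{q\cdot a}\}}$. For the second, define the linear map
\[
(Lx)_q=\sum_{a\in\Sigma}x_{q\cdot a}\pmod 2 .
\]
Let $0<\eta<1/4$, and let $\nu$ be the law of $n$ independent Bernoulli$(\eta)$ bits. In the \emph{parity source}, $p_A(x)$ is proportional to $\nu(Lx)$. It favors labelings in which most states have an even number of final successors.

\subsection{Entropy and coding schemes}

If both ends know $A$, the optimal expected code length is the entropy $H(p_A)$, up to one bit. We compare this with two kinds of codes.

\subsubsection{Serial codes}

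A serial code lists the labels in an order that may depend on $A$ but not on $x$, and compresses the resulting string $y$. An \emph{$S$-state model} assigns it the probability
\[
r(y)=\sum_{s_1,\ldots,s_n}\prod_{i=1}^n r(y_i,s_i\mid s_{i-1}),
\]
where the $s_i$ range over $S$ values and $s_0$ is fixed. The associated code length is $\log 1/r(y)$. For fixed $S$ and $\cX$, the LZ78 code has length at most $\log 1/r(y)+o(n)$, uniformly in $y$ and $r$~\cite{PWZ}.

\subsubsection{Local decoders}

In a \emph{pass}, the decoder chooses a letter $a$ and a set $U\subseteq Q$, and receives $U\cdot a$ or $U\cdot a^{-1}$, as it prefers. A pass thus moves one bit across every transition labeled $a$.

A decoder with \emph{$T$ passes per letter} reads the whole codeword, makes at most $T$ adaptively chosen passes with each letter, and outputs a labeling. It may depend on $n$ and on the source, and its computation is unrestricted. It learns about $A$ only from the codeword and the passes. The encoder sees $A$ and $x$ and is unrestricted.

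This model includes the usual ways of exploiting neighborhoods:
\begin{itemize}
\item Sliding-window decoding, where $x_q$ is a function of symbols from a fixed alphabet stored within a fixed distance of $q$, takes $O(1)$ passes.
\item So does context coding in a bounded number of batches, where each label is predicted from previously decoded labels within a fixed distance. Global dictionaries and adaptive probability tables cost no passes.
\item Message passing on a fixed schedule, with $T$ bits in total crossing each transition, takes $T$ passes per letter.
\end{itemize}
With $\lceil\log n\rceil$ passes per letter, the decoder can learn all of $A$, one binary digit of the destinations at a time.

\section{Limits of serial and local compression}
\label{sec:limits}

\subsection{When serialization suffices}

We first determine how far the sequence theory extends.

\begin{Theorem}[Appendix~\ref{app:serial}]
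\label{thm:serial}
For a sequence of $m$-letter permutation automata $A_n$, the following are equivalent.
\begin{enumerate}
\item[(a)] The sequence is hyperfinite.
\item[(b)] For every finite-memory source and $\epsilon>0$ there is an $S$ such that, for all large $n$, some ordering and some $S$-state model give expected length at most $H(p_{A_n})+\epsilon n$.
\item[(c)] Statement (b) holds for the Ising source.
\end{enumerate}
If they hold, then one sequence of orderings gives LZ78 expected length at most $H(p_{A_n})+o(n)$ for every finite-memory source. Moreover, for each such source and $\epsilon>0$, a decoder with $O(1)$ passes allows expected length at most $H(p_{A_n})+\epsilon n$ for large $n$.
\end{Theorem}

Serialization fails because it separates neighbors. One may hope to repair this by letting the decoder follow transitions. We show next that this is not enough.

\subsection{The parity source}

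Let $\alpha=1/(64m)$. Call $A$ \emph{typical} if
\begin{enumerate}
\item[(T1)] $|L^{\top}w|\ge m|w|/2$ for every $w\in\{0,1\}^Q$ with $|w|\le\alpha n$, and
\item[(T2)] $|\ker L|\le n^{m+2}$.
\end{enumerate}
The next lemma follows from standard estimates for parity-check codes~\cite{Gallager}.

\begin{Lemma}[Appendix~\ref{app:typ}]
\label{lem:typ}
For every large enough $m$, a random automaton is typical with probability $1-o(1)$.
\end{Lemma}

Put $\rho=1-2\eta$. Call $x$ \emph{balanced} if $n/3\le|x|\le 2n/3$. A \emph{short solution} for $\xi\in\{0,1\}^Q$ is a vector $w$ with $L^\top w=\xi$ and $|w|\le\alpha n/2$. Under (T1), it is unique if it exists, and then $|w|\le 2|\xi|/m$.

\begin{Lemma}[Appendix~\ref{app:fourier}]
\label{lem:fourier}
Fix $\eta$ and $m\ge5$. Uniformly over typical automata, the parity source satisfies the following.
\begin{enumerate}
\item[(a)] Up to an error $2^{-\Omega(n)}$, uniform in $\xi$, the mean $\EE(-1)^{\xi\cdot x}$ is $\rho^{|w|}$ if $\xi$ has a short solution $w$, and is $0$ otherwise.
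\item[(b)] $p_A(x)\le\nu(Lx)$ for every $x$.
\item[(c)] With probability $1-o(1)$, $x$ is balanced and $\big||Lx|-\eta n\big|\le n^{2/3}$.
\end{enumerate}
\end{Lemma}

A decoder that knows all of $A$ can therefore use the following code.

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
Algorithm \textsc{Syndrome-Encode}\\
\textbf{Input:} An automaton $A$ and a binary labeling $x$.
\begin{enumerate}
\item Compute $e=Lx$. Send $|e|$ and the index of $e$ among vectors of that weight.
\item Row-reduce $L$, and send the $\dim\ker L$ free coordinates of $x$.
\end{enumerate}
\end{minipage}}
\end{center}

\subsection{Proof of incompressibility}

The next lemma is the central step. It says that a procedure with too few passes finds a balanced solution of $Lx=e$ hardly more often than a blind guess does.

\begin{Lemma}[Appendix~\ref{app:key}]
\label{lem:key}
For every $\kappa>0$ and every large enough $m$, there is a $C$ such that the following holds for large $n$. Fix $e\in\{0,1\}^Q$ and a deterministic procedure that makes at most $\log n-C$ passes per letter and outputs $x$. On a random automaton,
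\[
\Pr[x\text{ is balanced and }Lx=e]\le 2^{-(1-\kappa)n}.
\]
\end{Lemma}

The proof looks back at a run with its output $x$ in hand. The passes with each letter divide the states into cells, within which the transitions remain random. At the start, every cell contains many zeros and ones of $x$. After one extra pass per letter at the end, $x$ is constant on every cell.

In between, there is a moment when the cell frequencies determine almost all of $x$, while a small set of states still lies in mixed cells for almost all letters. At that moment few candidates for $x$ remain. Yet the small set meets almost every parity constraint many times, so each candidate satisfies the constraints with probability about $2^{-n}$.

The bound is small enough for a union bound over all short codewords.

\begin{Theorem}[Appendix~\ref{app:main}]
\label{thm:main}
Fix $\epsilon\in(0,1)$ and $\eta\in(0,1/4)$ with $h(2\eta)\le\epsilon/3$. For every large enough $m$ there is a $C$ with the following properties. Let $A$ be a random $m$-letter permutation automaton, and draw $x$ from the parity source.
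\begin{enumerate}
\item[(a)] With probability $1-o(1)$ over $A$, we have $H(p_A)=h(\eta)n+o(n)\le\epsilon n$. A polynomial-time code with $\lceil\log n\rceil$ passes per letter has expected length $H(p_A)+o(n)$.
\item[(b)] For every decoder with at most $\log n-C$ passes per letter, with probability $1-o(1)$ over $(A,x)$, no string of at most $(1-\epsilon)n$ bits decodes to $x$.
\item[(c)] For every ordering of the states that depends only on $A$, LZ78 uses at least $(1-\epsilon)n$ bits with probability $1-o(1)$.
\end{enumerate}
\end{Theorem}

Allowing errors helps no more than it does for fair coin flips. If the output may differ from $x$ in $Dn$ places, where $D\le1/2$, then about $h(D)n$ further bits correct it. Hence at least $(1-h(D)-\epsilon-o(1))n$ bits are still needed.

\section{Stationary processes}
\label{sec:stat}

The group $\Gamma$ acts on $\{0,1\}^\Gamma$ by $(gy)(f)=y(g^{-1}f)$. A \emph{stationary process} is an invariant probability measure $\mu$. A labeling $x$ of an automaton defines one as follows. The view from $q$ is $x^q(f)=x_{q\cdot f}$, and $P_x$ is the law of $x^q$ for a uniform state $q$.

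A sequence $A_n$ is a \emph{sofic approximation} if every $g\ne1$ fixes $o(n)$ states. The \emph{sofic entropy} of $\mu$ along it is~\cite{Bowen10,Bowen20}
\[
\inf_{O}\ \limsup_{n\to\infty}\frac1n\log\#\{x\in\{0,1\}^Q:P_x\in O\},
\]
where $O$ ranges over weak neighborhoods of $\mu$. The \emph{Rokhlin entropy} of an ergodic action is the infimum of $H(\beta)$ over countable measurable partitions $\beta$ whose translates generate the $\sigma$-algebra modulo null sets~\cite{Seward}. The first quantity counts typical labelings. The second is the least entropy per symbol of an invertible stationary recoding. For aperiodic ergodic sequences, both equal the entropy rate~\cite{Rokhlin,Bowen20}.

\begin{Theorem}[Appendix~\ref{app:erg}]
\label{thm:erg}
Let $\epsilon,\eta,m$ be as in Theorem~\ref{thm:main}. There is a mixing, essentially free stationary process $\mu$ on $\{0,1\}^\Gamma$ such that:
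\begin{enumerate}
\item[(a)] its sofic entropy is $h(\eta)\in(0,\epsilon]$ along every sofic approximation by typical automata, and such approximations exist;
\item[(b)] its Rokhlin entropy is at least $1-\epsilon$;
\item[(c)] its direct product with a suitable ergodic action has Rokhlin entropy at most $h(\eta)$.
\end{enumerate}
\end{Theorem}

For $\epsilon<1/2$, parts (a) and (b) separate the two entropies. Parts (b) and (c) show that Rokhlin entropy is not additive under direct products. The extra factor in (c) supplies layers along which decoding can advance, as in spatial coupling~\cite{KRU}. We do not determine the sofic entropy of $\mu$ along other approximations.

\appendix

\section{Proof of Theorem~\ref{thm:serial}}
\label{app:serial}

\paragraph{(a) implies (b).}
Fix a small $\gamma>0$. Delete at most $\gamma n$ transitions to leave components, called \emph{pieces}, with at most $K$ states. The \emph{type} of a piece is its isomorphism class as a partial automaton. The number $J$ of types is bounded in terms of $K$ and $m$.

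Drop the factor of $p_A$ at $q$ whenever a path of length at most $\ell$ from $q$ uses a deleted transition. This drops at most $\ell m^\ell\gamma n$ factors. The normalized product $p'$ of the others therefore satisfies
\begin{equation}
\label{eq:cut}
\log\frac1{p'(x)}\le\log\frac1{p_A(x)}+\ell m^\ell\gamma n\log\frac{\max\phi}{\min\phi}.
\end{equation}
Under $p'$ the pieces are independent, with laws that depend only on their types.

List the pieces by type, ordering the states of isomorphic pieces consistently. Consider the model that remembers the current type and the labels seen in the current piece, and emits labels according to $p'$. After each piece, it moves to the next type, if there is one, with probability $1/n$. It has boundedly many states, and $r(x)\ge p'(x)n^{-J}(1-1/n)^n$. Taking $\gamma$ small in~\eqref{eq:cut} proves (b).

\paragraph{LZ78.}
The ordering above does not depend on the source. Take $\gamma=1/j$. The excess of the LZ78 length over $\log1/p'(x)$ is $o(n)$, uniformly over sources with $|\cX|\le j$. Let $j=j(n)\to\infty$ slowly enough that the partition exists and this excess is at most $n/j$. Then~\eqref{eq:cut} gives the claim for every source.

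\paragraph{Boundedly many passes.}
Fix $\gamma$ and $K$ again. Color the states by a pairwise independent hash function with a constant number, at least $K^2/\gamma$, of colors. For some such function, at most $\gamma n$ states lie in pieces with a repeated color. The encoder sends the function in $O(\log n)$ bits. It also sends those states with their labels, and the pairs $(q,a)$ of the deleted transitions. The cost per state tends to $0$ with $\gamma$.

In $O(1)$ passes, the decoder obtains the color and deletion flags of $q\cdot g$ for all $q$ and all $g\in\Gamma$ of length at most $K$. For each remaining state, this determines its colored piece up to isomorphism. Call the state of least color in a piece its root. Arithmetic coding under $p'$ supplies, root by root, a table from colors to labels. This takes at most $\log1/p'(x)+O(1)$ bits. Another $O(1)$ passes carry each table to the other states of its piece. Now apply~\eqref{eq:cut}.

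\paragraph{(c) implies (a).}
Since (b) contains (c), only this implication remains. Given $\epsilon$, take $S$, the ordering and $r$ from (c). Cut the ordering into blocks $B$ of length $K$, the last possibly shorter, where $(\log S)/K\le\epsilon$. We have $r(x)\le\prod_B\sum_s r(x_B\mid s)$, and each sum is $S$ times a probability distribution. Thus $\EE\log1/r(x)\ge\sum_B(H(x_B)-\log S)$. For large $n$, this gives
\begin{equation}
\label{eq:blocks}
\sum_BH(x_B)-H(x)\le3\epsilon n .
\end{equation}

Let $V$ be the set of states with a neighbor in another block. Choose $V'\subseteq V$ with no two states adjacent and $|V'|\ge|V|/(2m+1)$. Apply the chain rule in a new order that puts $V'$ last. The left side of~\eqref{eq:blocks} becomes
\[
\sum_v\big[H(x_v\mid\text{earlier labels in the block of }v)-H(x_v\mid\text{all earlier labels})\big].
\]
Every term is nonnegative. Let $v\in V'$ have a neighbor $u$ in another block. Then $u$ is earlier, and the term of $v$ is at least
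\[
I(x_v;x_u\mid\text{all earlier labels except }x_u).
\]
Under any such conditioning, $x_u$ takes each value with probability at least $1/(1+4^m)$. All neighbors of $v$ other than itself are earlier. So the conditional odds of $x_v=1$ lie in $[4^{-m},4^m]$, and change by a factor of at least $4$ when $x_u$ flips. The term is therefore at least some $c(m)>0$.

Hence at most $m|V|\le 3m(2m+1)\epsilon n/c(m)$ transitions join different blocks. As $\epsilon$ is arbitrary, (a) follows.

\section{Proof of Lemma~\ref{lem:typ}}
\label{app:typ}

For (T1), fix $w$ of size $s$, with $1\le s\le\alpha n$. Reveal the $ms$ states $q\cdot a$, for $q\in w$ and $a\in\Sigma$, one at a time. Each is uniform over at least $n/2$ states, so it repeats an earlier value with conditional probability at most $2ms/n$. With fewer than $ms/4$ repeats, at least $ms/2$ states occur exactly once, and these belong to $L^\top w$.

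Put $t=32ms/n\le1/2$. The probability that (T1) fails for some set of size $s$ is at most
\[
\binom ns2^{ms}\Big(\frac{2ms}n\Big)^{ms/4}\le\big(32\mathrm{e}m\,t^{m/4-1}\big)^s\le t^s
\]
for large $m$. Each term is at most $2^{-s}$ and tends to $0$ for fixed $s$. So their sum is $o(1)$.

For (T2), note that $|\ker L|=|\ker L^\top|$. If $|w|=\omega n$, then $L^\top w$ is a sum of $m$ independent uniform vectors of weight $\omega n$. Each has the law of independent Bernoulli$(\omega)$ bits conditioned on their sum being $\omega n$. This event has probability at least $1/(n+1)$, because an integer mean of a binomial law is a mode. Thus
\[
\Pr[L^\top w=0]\le(n+1)^m\,2^{n\psi(\omega)},\qquad\psi(\omega)=\log\frac{1+|1-2\omega|^m}2 .
\]
For large $m$, we have $h(\omega)+\psi(\omega)\le0$ on $[\alpha/2,1-\alpha/2]$. By symmetry, there are three ranges to check.
\begin{itemize}
\item If $\alpha/2\le\omega\le1/m$, then $h(\omega)\le\omega\log(128\mathrm{e}m)$ and $\psi(\omega)\le\log\frac{1+\exp(-2m\omega)}2\le-m\omega/2$.
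\item If $1/m\le\omega\le1/5$, then $h(\omega)<0.73$ and $\psi(\omega)\le\log\frac{1+\exp(-2)}2<-0.81$.
\item If $1/5\le\omega\le1/2$, put $u=1-2\omega\le3/5$. Then $h(\omega)\le1-u^2/(2\ln2)$ and $\psi(\omega)\le-1+u^m/\ln2$.
\end{itemize}
The expected number of vectors in $\ker L^\top$ with relative weight in $[\alpha/2,1-\alpha/2]$ is thus at most $(n+1)^{m+1}$. Under (T1), distinct kernel vectors are more than $\alpha n$ apart, so at most two have weights outside this range. Markov's inequality gives (T2).

\section{Proof of Lemma~\ref{lem:fourier}}
\label{app:fourier}

The Fourier expansion $\nu(e)=2^{-n}\sum_w\rho^{|w|}(-1)^{w\cdot e}$ gives
\[
\sum_x\nu(Lx)(-1)^{\xi\cdot x}=N(\xi),\qquad N(\xi)=\sum_{w:\,L^\top w=\xi}\rho^{|w|}.
\]
Therefore $p_A(x)=\nu(Lx)/N(0)$ and $\EE(-1)^{\xi\cdot x}=N(\xi)/N(0)$. Since $N(0)\ge1$, part (b) follows. By (T2), the solutions that are not short contribute at most $n^{m+2}\rho^{\alpha n/2}$ to any $N(\xi)$, including $N(0)$. This proves (a).

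By (b) and (T2), $\Pr[Lx=e]\le n^{m+2}\nu(e)$ for every $e$. Hoeffding's inequality then gives the estimate for $|Lx|$. No $\xi$ of weight two has a short solution, because $4/m<1$. So (a) gives $\EE\big(\sum_q(-1)^{x_q}\big)^2=n+o(1)$, and $x$ is balanced with probability $1-O(1/n)$.

\section{Proof of Lemma~\ref{lem:key}}
\label{app:key}

\paragraph{Constants.}
Choose $\gamma\in(0,1/10)$ with $h(2\gamma)+11\gamma\le\kappa$, and put $\theta=\gamma^2/2$. Let $m$ be large enough that
\[
m\ge\frac{24}{\gamma^2},\qquad\log\big(1+(1-2\theta)^{\gamma m/4}\big)\le\gamma .
\]
Then choose $C\ge1$ with $2mC2^{1-C}\le\gamma$, and put $M=2^{1-C}n$. For any partition of $Q$ into $j\le M$ cells $c$, the inequality of arithmetic and geometric means gives
\begin{equation}
\label{eq:B}
\prod_c(|c|+1)\le(1+n/j)^j\le(1+n/M)^M=:B,\qquad B^{2m}\le2^{\gamma n}.
\end{equation}

Call $A$ \emph{expanding} if, for all $U,W\subseteq Q$ of size at least $\gamma n$, at least $m|U||W|/(2n)$ transitions lead from $W$ to $U$. This number of transitions is a sum of $m$ independent hypergeometric variables, with total mean $m|U||W|/n\ge\gamma^2mn$. The Chernoff bound applies to such sums~\cite[Theorem 4]{Hoeffding}. So $A$ fails to be expanding with probability at most $4^n\exp(-\gamma^2mn/8)\le2^{-n}$.

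\paragraph{Transcripts and cells.}
After the procedure computes $x$, let it make one more pass with each letter $a$, asking for the preimage of the support of $x$. It now makes at most $\log M$ passes per letter.

A pass with $a$ records a pair of sets $(U,U')$ with $U\cdot a=U'$. Let $\tau$ be the transcript of an initial part of a run. For each $a$, divide $Q$ into \emph{source cells} by membership in the recorded sets $U$, and into \emph{target cells} by membership in the sets $U'$. There are at most $M$ cells of each kind, matched in pairs.

The procedure is deterministic. So its run begins with $\tau$ exactly when every letter maps each of its source cells onto the matching target cell. Given $\tau$, these bijections between cells are independent and uniform. The target cell containing $q\cdot a$ is determined by $\tau$.

Now let $y\in\{0,1\}^Q$ be arbitrary. Its \emph{profile} lists the number of ones of $y$ in each target cell of each letter. Call a pair $(v,a)$ \emph{clear} if the less frequent value of $y$ fills less than a fraction $\theta$ of the target cell of $a$ containing $v$. Otherwise call it \emph{mixed}. Let $b(v)$ be the fraction of letters $a$ for which $(v,a)$ is clear. We call $y$ \emph{critical} for $\tau$ if
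\begin{enumerate}
\item[(C1)] at most $\gamma n$ states $v$ have $b(v)\le\gamma$, and
\item[(C2)] at most $8\gamma n$ states $q$ have fewer than $\gamma m/4$ letters $a$ for which $(q\cdot a,a)$ is mixed.
\end{enumerate}
Both conditions depend only on $\tau$ and the profile.

\paragraph{Step 1: on an expanding automaton, a balanced output is critical at some time.}
Fix the run, and compute $b$ at each time using the final output $x$. Initially $b\equiv0$, since each letter has one cell and $x$ is balanced. At the end $b\equiv1$, because of the added passes. Consider the first time at which (C1) holds.

One pass earlier, a set $U$ of more than $\gamma n$ states had $b(v)\le\gamma$. A pass changes the cells of only one letter. So at the chosen time, $b(v)\le\gamma+1/m\le2\gamma$ on $U$.

Let $W$ be the set of states counted in (C2) at this time. If $|W|<\gamma n$, then (C2) holds. Otherwise, count the transitions $q\to v=q\cdot a$ from $W$ to $U$. At most $\gamma m|W|/4$ of them have $(v,a)$ mixed, and at most $2\gamma m|U|$ have $(v,a)$ clear. Expansion and $\gamma<|U|/n$ give
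\[
\frac{m|U||W|}{2n}\le\frac{\gamma m|W|}4+2\gamma m|U|\le\frac{m|U||W|}{4n}+2\gamma m|U| .
\]
Hence $|W|\le8\gamma n$, and (C2) holds again.

\paragraph{Step 2: given a transcript, a critical solution is unlikely to exist.}
Fix $\tau$. By~\eqref{eq:B} there are at most $B^m$ profiles. Fix a critical one.

We first count the vectors $y$ with this profile. If $b(v)>\gamma$, guess $y_v$ by a vote among the letters $a$ with $(v,a)$ clear. Each votes for the majority value of its target cell containing $v$. Guess $0$ in a tie and at all other states. The guess depends only on $\tau$ and the profile.

If the guess is wrong at a state with $b(v)>\gamma$, then $v$ is in the minority of at least $\gamma m/2$ of these cells. For each letter, at most $\theta n$ states $v$ have $(v,a)$ clear and are in the minority of their cell. So there are at most $2\theta n/\gamma=\gamma n$ such errors. By (C1), there are at most $2\gamma n$ errors in all. Thus at most $2^{h(2\gamma)n}$ vectors have this profile.

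Fix one such $y$. Given $\tau$, the $m$ vectors $(y_{q\cdot a})_{q\in Q}$ are independent. Each is uniform subject to a prescribed number of ones in every source cell. Let $f_{q,a}$ be the frequency of ones in the target cell of $a$ containing $q\cdot a$. The joint law of these vectors is then that of independent Bernoulli$(f_{q,a})$ bits, conditioned on the cell counts. The count in a cell $c$ has probability at least $1/(|c|+1)$. So the conditioning event has probability at least $B^{-m}$, and
\[
\Pr[Ly=e\mid\tau]\le B^m\prod_{q\in Q}\frac{1+\prod_a|1-2f_{q,a}|}2\le B^m\,2^{-(1-8\gamma)n}\,2^{\gamma n}.
\]
The last inequality uses (C2), the choice of $m$, and $|1-2f_{q,a}|\le1-2\theta$ for mixed pairs. Summing over profiles and vectors gives
\begin{equation}
\label{eq:crit}
\Pr[\text{some $y$ critical for $\tau$ has }Ly=e\mid\tau]\le2^{-(1-h(2\gamma)-10\gamma)n}.
\end{equation}

\paragraph{Conclusion.}
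For each fixed time, average~\eqref{eq:crit} over the transcripts of that length. There are at most $m\log n$ positive times. By Step 1, the probability in the lemma is at most
\[
2^{-n}+(m\log n)\,2^{-(1-h(2\gamma)-10\gamma)n}\le2^{-(1-\kappa)n}
\]
for large $n$. The time chosen in Step 1 depends on the whole run. This is harmless, since we have summed over all times and all critical vectors.

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{(a)}
Let $A$ be typical, which has probability $1-o(1)$ by Lemma~\ref{lem:typ}. By (T2) and Lemma~\ref{lem:fourier}(c), \textsc{Syndrome-Encode} is a prefix code of expected length $h(\eta)n+o(n)$. Its decoder learns $A$ in $\lceil\log n\rceil$ passes per letter and applies Gaussian elimination. Conversely, parts (b) and (c) of Lemma~\ref{lem:fourier} give
\[
H(p_A)\ge\EE\log\frac1{\nu(Lx)}=h(\eta)n+o(n).
\]

\paragraph{(b)}
Apply Lemma~\ref{lem:key} with $\kappa=\epsilon/3$. Each codeword turns the decoder into a procedure of the kind considered there. There are fewer than $2^{(1-\epsilon)n+1}$ codewords of length at most $(1-\epsilon)n$, and at most $2^{\epsilon n/3}$ vectors $e$ with $|e|\le2\eta n$.

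So, except with probability $2^{1-\epsilon n/3}$ over $A$, none of these codewords decodes to a balanced $y$ with $|Ly|\le2\eta n$. By Lemmas~\ref{lem:typ} and~\ref{lem:fourier}, the source produces such a labeling with probability $1-o(1)$.

\paragraph{(c)}
Fix a typical $A$ and an ordering. Let $U$ be a set of $u\le4\log n$ states. The short solutions for subsets of $U$ have weight at most $2u/m$, so for large $n$ they form a linear space. A space of dimension $d$ contains a vector of weight at least $d$. Hence there are at most $2^{2u/m}$ of these solutions. By Fourier inversion and Lemma~\ref{lem:fourier}(a), each pattern on $U$ has probability at most $2^{1-u+2u/m}$.

Let $s=\lceil(1+\epsilon/2)\log n\rceil$. Two distinct windows of length $s$ in the serialized string cover $u\le2s$ positions, and they agree for exactly $2^{u-s}$ patterns. So they agree with probability at most $2^{1-s+4s/m}$, which is $o(1/n)$ for large $m$. With probability $1-o(1)$, therefore, only $o(n)$ windows also occur elsewhere.

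Without its last symbol, an LZ78 phrase occurs earlier in the string. So a phrase of length $t$ contains at least $t-s$ repeated windows. If there are $P$ phrases, then $n\le sP+o(n)$. LZ78 spends at least $\log j$ bits on phrase $j$, for a total of at least
\[
(1-o(1))P\log P\ge\frac{(1-o(1))\,n}{1+\epsilon/2}\ge(1-\epsilon)n .
\]

\section{Proof of Theorem~\ref{thm:erg}}
\label{app:erg}

Call a state $q$ \emph{$R$-free} if $g\mapsto q\cdot g$ is injective on elements of length at most $R$. In a random automaton, $\Pr[q\cdot g=q]=O(1/n)$ for each fixed $g\ne1$, as one sees by exposing the path of its reduced word. So for fixed $R$, the fraction of $R$-free states tends to $1$ in probability. With Lemma~\ref{lem:typ} and a diagonal choice, this gives a sofic approximation by typical automata.

\paragraph{The limiting process.}
For finite $w\subset\Gamma$, let $\partial w$ be the set of elements that equal $ga$ for an odd number of pairs $(g,a)\in w\times\Sigma$. This is the analogue of $L^\top w$. Placing $w$ around an $R$-free state of a large typical automaton, we get $|\partial w|\ge m|w|/2$ from (T1). In particular, $\partial$ is injective. For finite $S\subset\Gamma$, put
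\[
c(S)=\begin{cases}\rho^{|w|}&\text{if $S=\partial w$ for a finite $w$,}\\ 0&\text{otherwise.}\end{cases}
\]

Let $w$ be a short solution for $\xi$ in a typical automaton, or a finite solution of $\partial w=\xi$ in $\Gamma$. Link two elements of $w$ if they share a successor. Different linked components have disjoint sets of successors. By (T1), or the bound on $\partial$, each component contributes a nonempty part of $\xi$. Since $|w|\le|\xi|$, each component has diameter at most $2|\xi|$ and lies within distance $2|\xi|$ of $\xi$. Two facts follow.
\begin{enumerate}
\item[(F1)] If $R$ is large in terms of $S$ and $q$ is $R$-free, then for large $n$ the set $q\cdot S$ has a short solution exactly when $S=\partial w$ for a finite $w$. The two solutions have the same weight.
\item[(F2)] If two sets of bounded size are far enough apart, then their union has a solution of the above kind exactly when both do. The weights then add.
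\end{enumerate}

Draw $x$ from the parity source along a sofic approximation by typical automata. All but $o(n)$ states are $R$-free, and only $O(n)$ pairs of states are within any fixed distance. By (F1), (F2) and Lemma~\ref{lem:fourier}(a), the variable
\[
\frac1n\sum_q(-1)^{\sum_{f\in S}x_{q\cdot f}}
\]
has mean tending to $c(S)$ and second moment tending to $c(S)^2$. These variables are the Fourier coefficients of $P_x$. By compactness, the $c(S)$ are the Fourier coefficients of an invariant measure $\mu$, and $P_x\to\mu$ in probability. The same estimates give $P_x\to\mu$ in probability when $A$ is random.

By (F2), $c(S\triangle gS')=c(S)c(S')$ for all but finitely many $g$. Characters span a dense subspace of $L^2(\mu)$, so the action is mixing. Each $g\ne1$ has infinite order and thus acts as a mixing transformation. Its fixed set therefore has measure $0$ or $1$. Measure $1$ would contradict mixing, since $y(1)$ is a fair bit. So the action is essentially free.

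\paragraph{(a)}
Since $c(\partial\{1\})=\rho$, the parity $\sum_ay(a)$ is odd with $\mu$-probability $\eta$. For small $\delta>0$ and a small enough neighborhood $O$, the condition $P_x\in O$ thus forces $|Lx|\le(\eta+\delta)n$. By (T2), at most $n^{m+2}2^{h(\eta+\delta)n}$ labelings satisfy this.

Conversely, fix any $O$. The labelings with $P_x\in O$ and $\big||Lx|-\eta n\big|\le n^{2/3}$ have total probability $1-o(1)$. By Lemma~\ref{lem:fourier}(b), each has probability at most $2^{-h(\eta)n+o(n)}$. So the sofic entropy is $h(\eta)$.

\paragraph{(b)}
Suppose that a generating partition $\beta$ has $H(\beta)<1-\epsilon$. View partitions as functions, and fix a small $\delta>0$. Since $\beta$ generates, there are a finite coarsening $\beta'$, a finite $D\subset\Gamma$ and a function $\psi$ such that
\[
y(1)=\psi\big((\beta'(g^{-1}y))_{g\in D}\big)
\]
outside a set of measure $\delta$. Approximate $\beta'$ by a function $\beta''$ of finitely many coordinates. If the approximation is close enough, the same identity holds for $\beta''$ outside measure $2\delta$, and $H(\beta'')\le H(\beta)+\delta$.

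On a random automaton, with $x$ from the parity source, put
\[
z_q=\beta''(x^q),\qquad\hat x_q=\psi\big((z_{q\cdot g})_{g\in D}\big).
\]
We have $g^{-1}x^q=x^{q\cdot g}$, and $P_x\to\mu$ in probability. So with probability $1-o(1)$, the empirical entropy of $z$ is at most $H(\beta)+2\delta$, and $\hat x$ differs from $x$ in at most $3\delta n$ places.

The encoder sends the symbol counts of $z$, its index among vectors with those counts, and the set of errors. This takes at most
\[
\big(H(\beta)+2\delta+h(3\delta)\big)n+O(\log n)<(1-\epsilon)n
\]
bits when $\delta$ is small and $n$ is large. The decoder computes $\hat x$ from $z$ in $O(1)$ passes and corrects the errors. This contradicts Theorem~\ref{thm:main}(b).

\paragraph{(c)}
Let one letter $a_1$ act on the $2$-adic integers, with Haar measure, by adding $1$. Let the other letters act trivially. This action is ergodic, and so is its product with the mixing action $\mu$. Write points of the product as $(y,t)$. Let $\chi(f)$ be the exponent sum of $a_1$ in $f\in\Gamma$.

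Consider the partition that records three things:
\begin{itemize}
\item the parity $\sum_ay(a)$;
\item the bit $y(1)$ if $t\equiv0\pmod{2^j}$, and a blank otherwise;
\item the cell of $t$ in a generating partition for the map $t\mapsto t+1$.
\end{itemize}
That map is aperiodic, ergodic and of entropy zero, so it has generating partitions of arbitrarily small entropy~\cite{Rokhlin}. For large $j$, the total entropy can thus be made arbitrarily close to $h(\eta)$.

The translates of this partition determine $t$ and all parities $e(g)=\sum_ay(ga)$. They also determine $y(f)$ whenever $\chi(f)\equiv t\pmod{2^j}$. The identity
\[
y(ga_1)=e(g)+\sum_{a\ne a_1}y(ga)\pmod2
\]
then determines $y$ on each successive residue class of $\chi$. So the partition generates, and the Rokhlin entropy of the product is at most $h(\eta)$.

\end{document}
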